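# Faster approximation of hypergraph discrepancy and tensor norms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $l\ge 3$ be fixed. We give a deterministic algorithm which approximates the discrepancy of a two-coloring of the $l$-subsets of an $n$-set, within a factor depending only on $l$ and an additive error $\eta n^l$, in time $2^{O(1/\eta)}n^{O(1)}$. Under the Exponential Time Hypothesis the exponent is optimal up to a power of $\log(1/\eta)$, whatever constant factor is allowed. We also prove a second-order regularity lemma for polynomials on the Euclidean ball. We use it to approximate the spectral norm of a tensor of order $l$, within $\varepsilon$ times its Frobenius norm and with no multiplicative loss, in time $2^{O(\varepsilon^{-1}\log^2(1/\varepsilon))}n^{O(1)}$. In both problems the exponent of earlier methods is at least quadratic in the inverse error.

*Keywords*: Discrepancy; Approximation algorithm; Weak regularity; Tensor norms; Exponential Time Hypothesis

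## 1. Introduction

Many NP-hard maximization problems become tractable when an additive error proportional to the size of a complete instance is allowed. Arora, Karger and Karpinski [5] and Fernandez de la Vega [10] showed this for Max-Cut by trying all partitions of a small sample. Frieze and Kannan [13] derived such schemes from their weak regularity lemma. For constraints of arity $l$ on $n$ Boolean variables, the fastest known schemes reach error $\varepsilon n^l$ in time $2^{O(1/\varepsilon^2)}$ plus a polynomial [22,29]. The exponent is the number of samples needed to estimate an average within $\varepsilon$. It was recently shown to be also the number of sampled variables needed to estimate the optimum [7,8].

For the cut norm of a matrix, the exponential term disappears if one accepts the loss of a constant factor. This is the algorithm of Alon and Naor [4], based on Grothendieck's inequality. For arrays with three indices no such algorithm exists unless P = NP [15]. The best ratio known in polynomial time is $O(\sqrt{n/\log n})$, due to Khot and Naor [19]; see [27] for recent conditional lower bounds. In this paper we ask how much time a constant factor costs in hypergraphs. Throughout, $l$ is fixed and implied constants may depend on it.

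**Definition 1.** For $\chi:\binom{[n]}{l}\to\mathbb R$ and $S\subset[n]$ let

$$d(S)=\Big|\sum_{e\subset S}\chi(e)\Big|,\qquad \operatorname{disc}(\chi)=\max_S d(S).$$

We call $\chi$ a coloring if its values are $\pm1$.

Czygrinow [9] used the algorithmic hypergraph regularity lemma to find a set with $d(S)\ge \operatorname{disc}(\chi)-\eta n^l$ in polynomial time, for every fixed $\eta$. He pointed out that this is informative only for colorings whose discrepancy has order $n^l$. The sampling schemes extend the range of polynomial time to $\operatorname{disc}(\chi)\ge n^l/\sqrt{\log n}$. For $l\ge3$ we know of no earlier algorithm with exponent $o(1/\eta^2)$, even if an arbitrary constant factor may be lost. Our first result is that a constant factor reduces the exponent to $O(1/\eta)$.

**Theorem 2.** *For every $l\ge3$ there are $c_l>0$ and a deterministic algorithm which, given a coloring $\chi$ of $\binom{[n]}{l}$ and $0<\eta<1$, finds in time $2^{O(1/\eta)}n^{O(1)}$ a set $S$ with*

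$$d(S)\ge c_l\operatorname{disc}(\chi)-\eta n^l.$$

In particular, a constant factor is attainable in polynomial time whenever $\operatorname{disc}(\chi)\ge n^l/\log n$. The proof works for real weights, and this has two further consequences.

- A weak regularity decomposition of a hypergraph, with error $\varepsilon$ and $O(\varepsilon^{-2})$ terms, can be found in time $2^{O(1/\varepsilon)}n^{O(1)}$ (Corollary 13). Such decompositions are known to exist [3,18], but constructing them by sampling has exponent at least of order $\varepsilon^{-2}$.
- For odd $l$, a constant advantage over the random assignment in a system of $l$-ary equations modulo 2 can be approximated within a constant factor in subexponential time, once there are $\omega(n^{l-2})$ equations on distinct sets (Corollary 14). The subexponential approximation schemes of [12] require more than $n^{l-1}$ constraints.

Our second result is that the new exponent is essentially the right one. The Exponential Time Hypothesis (ETH) states that 3-SAT with $N$ clauses cannot be decided in time $2^{o(N)}$ [17].

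**Theorem 3.** *Assume ETH, and let $l\ge3$ and $0<c\le1$.*

1. *There is a $K$ such that no algorithm finds, for all colorings $\chi$ and all $0<\eta<1/2$, a set with $d(S)\ge c\operatorname{disc}(\chi)-\eta n^l$ in time $2^{O(\eta^{-1}/\log^K(1/\eta))}n^{O(1)}$.*
2. *For every $\gamma>0$, no polynomial-time algorithm finds a set with $d(S)\ge c\operatorname{disc}(\chi)$ for all colorings with $\operatorname{disc}(\chi)\ge n^l/(\log n)^{1+\gamma}$.*

Thus, under ETH, constant-factor approximation in polynomial time stops at discrepancy $n^l/(\log n)^{1+o(1)}$, for every $l\ge3$.

We then turn to the Euclidean counterpart of discrepancy. For an $l$-linear form $T$ on $\mathbb R^n$, let $\|T\|_F$ be the Euclidean norm of its coefficients. Weak regularity divides the domain into about $2^{1/\varepsilon^2}$ cells, ignoring logarithms in the exponent, on which $T(x,\dots,x)$ is nearly constant. Far fewer cells suffice to make it nearly quadratic.

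**Theorem 4.** *Let $l\ge3$, $0<\varepsilon<1/2$, and let $T$ be an $l$-linear form on $\mathbb R^n$. The unit ball can be covered by $2^{O(\varepsilon^{-1}\log^2(1/\varepsilon))}$ convex subsets, on each of which $T(x,\dots,x)$ is within $\varepsilon\|T\|_F$ of a polynomial of degree at most two. For $l=3$ and every small $\varepsilon$, some form requires $2^{\Omega(1/\varepsilon)}$ such sets.*

Our cells are simple enough that no constant factor has to be lost in optimizing over them.

**Theorem 5.** *For every $l\ge3$ there is a deterministic algorithm which, given an $l$-linear form $T$ on $\mathbb R^n$ and $0<\varepsilon<1/2$, finds in time $2^{O(\varepsilon^{-1}\log^2(1/\varepsilon))}n^{O(1)}$ a point $x$ of the unit ball with*

$$T(x,\dots,x)\ge\max_{|y|\le1}T(y,\dots,y)-\varepsilon\|T\|_F.$$

*Within the same time it approximates the spectral norm $\max_{|x_1|=\dots=|x_l|=1}T(x_1,\dots,x_l)$ with additive error $\varepsilon\|T\|_F$.*

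The closest earlier schemes with this error are those of Fernandez de la Vega, Kannan, Karpinski and Vempala [11] and, for optimization over separable quantum states, of Shi and Wu [26]. Their exponents have order at least $\varepsilon^{-2}$. We do not prove a lower bound on the running time in Theorem 5.

The proofs draw on several known ideas. Theorem 2 uses exhaustive sampling [5,10] and the Hoeffding decomposition of a two-sample statistic. The gain of two factors $t^{-1/2}$ from a net of size $2^{O(t)}$ has a precedent in Latała's entropy bounds for Gaussian chaoses [21], and the net in Section 5 comes from Maurey's empirical method. The reduction combines Håstad's test [15], composition with an expander as in [23], an embedding of $\ell_2$ into $\ell_1$ (used for lattice problems in [25]), and a quasi-random blow-up in the spirit of [1].

## 2. Preliminaries

An $l$-array is a function $A:I_1\times\dots\times I_l\to\mathbb R$ on a product of finite sets. We call a function *bounded* if its values lie in $[-1,1]$. For $x_r:I_r\to\mathbb R$ put

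$$A(x_1,\dots,x_l)=\mathbb E\,A_{i_1\dots i_l}\,x_1(i_1)\cdots x_l(i_l),$$

where the indices are uniform and independent. Let $\|A\|_2=(\mathbb E A_{i_1\dots i_l}^2)^{1/2}$, and let $\|A\|_*$ be the maximum of $A(x_1,\dots,x_l)$ over bounded functions. The maximum is attained at $\pm1$-valued functions, and $\|A\|_*\le\|A\|_2$.

For $\chi:\binom{[n]}l\to\mathbb R$, let $A_\chi$ be the symmetric array which equals $\chi(\{i_1,\dots,i_l\})$ on distinct indices and $0$ elsewhere.

**Fact 6.** *We have $\operatorname{disc}(\chi)\le n^l\|A_\chi\|_*/l!$. Conversely, given bounded $x_1,\dots,x_l$, one can find in polynomial time a set $S$ with $d(S)\ge(4l)^{-l}n^lA_\chi(x_1,\dots,x_l)$.*

**Proof.** Let

$$P(x)=\sum_e\chi(e)\prod_{i\in e}x(i)=n^lA_\chi(x,\dots,x)/l!.$$

Since $d(S)=|P(1_S)|$, the first claim follows. Splitting each $x_r$ into its positive and negative parts, we find $y_r\in[0,1]^n$ with $|A_\chi(y_1,\dots,y_l)|\ge2^{-l}A_\chi(x_1,\dots,x_l)$. By polarization,

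$$n^lA_\chi(y_1,\dots,y_l)=l^l\sum_{J\subset[l]}(-1)^{l-|J|}P\Big(\frac1l\sum_{r\in J}y_r\Big).$$

So $|P|$ is at least the required value at one of these $2^l$ points of $[0,1]^n$. As $P$ is affine in each coordinate, that point can be rounded to a $0/1$ vector without decreasing $|P|$. $\square$

We will use three known results. The first is due to Alon and Naor [4].

**Lemma 7.** *There are an absolute constant $\rho>0$ and a deterministic polynomial-time algorithm which, given a $2$-array $A$, finds bounded $x,y$ with $A(x,y)\ge\rho\|A\|_*$.*

A *label cover* instance is a bipartite graph $(U\cup V,E)$ without isolated vertices, together with alphabets $\Sigma,\Gamma$ and a map $\pi_e:\Sigma\to\Gamma$ for each edge $e=(u_e,v_e)$. Its value is the largest fraction of edges with $\pi_e(a(u_e))=b(v_e)$, over all $a:U\to\Sigma$ and $b:V\to\Gamma$. The next statement is Theorem 1.2 of Bafna, Minzer and Vyas [6].

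**Lemma 8.** *For every $\delta>0$ there are a constant $C$ and a polynomial-time reduction from 3-SAT formulas of size $N$ to label cover instances with at most $N\log^CN$ edges and alphabets of size $O_\delta(1)$. The value is $1$ if the formula is satisfiable, and at most $\delta$ otherwise.*

For a matrix, $\|\cdot\|$ denotes the operator norm. The following inequalities are Theorems 6.1.1 and 4.1.1 in [28].

**Lemma 9.** *Let $Z_i$ be independent centered random $d_1\times d_2$ matrices. Suppose that $\|Z_i\|\le L$, and that $\|\sum\mathbb EZ_iZ_i^{\mathsf T}\|$ and $\|\sum\mathbb EZ_i^{\mathsf T}Z_i\|$ are at most $v$. Then for $s>0$,*

$$\Pr\Big(\Big\|\sum Z_i\Big\|\ge s\Big)\le(d_1+d_2)\exp\Big(-\frac{s^2}{2v+2Ls/3}\Big).$$

*If each $Z_i$ is a fixed matrix times a uniform sign, the term with $L$ can be omitted.*

Inputs are rational, and running times suppress a factor polynomial in their bit length. In Section 5 we use spectral decompositions and convex optimization [14]. These can be carried out to any inverse polynomial accuracy in polynomial time. Errors of that size affect only the constants in our estimates, so we treat the linear algebra as exact.

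## 3. Discrepancy

In this section we prove Theorem 2 in the following more general form.

**Theorem 10.** *For every $l\ge1$ there are $a_l,b_l>0$ and a deterministic algorithm which, given an array $A$ on $[n]^l$ and a positive integer $t$, finds in time $2^{O(t)}n^{O(1)}$ bounded functions $z_1,\dots,z_l$ with*

$$A(z_1,\dots,z_l)\ge a_l\|A\|_*-\frac{b_l}{t}\|A\|_2.$$

Write $A[x,\cdot]$ for the $(l-1)$-array obtained by averaging the first index against $x$. Define $A[\cdot,y]$ in the same way for the second index, and the $(l-2)$-array $A[x,y]$ for both.

The idea is as follows. Let $x,y$ be the first two functions of an optimal solution. Guessing $t$ values of each gives $t^2$ products $x(i)y(j)$, so one may hope to estimate $A[x,y]$ with error $1/t$. The products are dependent, however, and the error contains terms of order $\|A[x,\cdot]\|_2/\sqrt t$ and $\|A[\cdot,y]\|_2/\sqrt t$. We therefore first subtract from $x$ and $y$ bounded functions which reduce both norms to $O(1/\sqrt t)$. The subtracted functions are known to the algorithm, so their contribution is an instance with fewer indices.

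We may assume that $n$ is prime, since padding with zeros up to a prime of size at most $2n$ changes only $b_l$. We may also assume that $n>t$, since otherwise exhaustive search is fast enough.

A *sample* is a sequence $I=(i_1,\dots,i_t)$ with $i_s=\alpha+\beta s \pmod n$. There are $n^2$ samples, and the entries of a random one are uniform and pairwise independent. For $\sigma\in\mathbb R^t$ and $x:[n]\to\mathbb R$ put

$$\sigma_I=\frac nt\sum_{s=1}^t\sigma_s1_{\{i_s\}},\qquad x^I=\frac nt\sum_{s=1}^tx(i_s)1_{\{i_s\}}.$$

**Algorithm 1.** If $l=1$, return the signs of $A$. If $l=2$, use Lemma 7. Otherwise proceed as follows.

1. For every sample $I$ and every $\sigma\in\{\pm1\}^t$, find a bounded $\hat x$ minimizing $\|A[\hat x-\sigma_I,\cdot]\|_2$. Let $X$ be the list of these functions. Construct a list $Y$ in the same way for the second index.
2. For every $\hat x\in X$, run the algorithm on $A[\hat x,\cdot]$. Its output together with $\hat x$ is a candidate. Do the same with $A[\cdot,\hat y]$ for every $\hat y\in Y$.
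3. For all $\hat x\in X$, $\hat y\in Y$, samples $I,J$ and $\sigma,\tau\in\{\pm1\}^t$, run the algorithm on
$$W=A[\sigma_I-\hat x^I,\ \tau_J-\hat y^J],$$
obtaining $z_3,\dots,z_l$. Complete them to a candidate by applying Lemma 7 to the $2$-array $A(\cdot,\cdot,z_3,\dots,z_l)$.
4. Return the candidate of largest value.

Step 1 consists of convex quadratic programs, which can be solved exactly in polynomial time [20]. There are $2^{O(t)}n^{O(1)}$ recursive calls and the depth is at most $l$, so the running time is as claimed.

**Fact 11.** *For every array $A$ on $[n]^l$, every function $x$ and a random sample $I$,*

$$\mathbb E_I\|A[x^I-x,\cdot]\|_2^2\le\frac{\|x\|_\infty^2\|A\|_2^2}{t}.$$

**Proof.** Let $A_i$ be the slice of $A$ with first index $i$. Then $A[x^I,\cdot]$ is the average of the $t$ pairwise independent arrays $x(i_s)A_{i_s}$. Each has mean $A[x,\cdot]$ and expected squared norm at most $\|x\|_\infty^2\|A\|_2^2$. $\square$

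The same bound holds for any other index. Next we show that one of the arrays $W$ is a good estimate.

**Lemma 12.** *Let $\|A\|_2=1$ and $x,y\in\{\pm1\}^n$. There are $\hat x\in X$, $\hat y\in Y$ and an array $W$ in Step 3 such that, with $u=x-\hat x$ and $v=y-\hat y$,*

$$\|W-A[u,v]\|_2\le 12/t.$$

**Proof.** By Fact 11, some sample $I_0$ satisfies $\|A[x-x^{I_0},\cdot]\|_2\le t^{-1/2}$. Step 1 considers $x^{I_0}$ as one of the functions $\sigma_{I_0}$. Since $x$ is bounded, the minimizer $\hat x$ satisfies the same inequality in place of $x$. Choosing $\hat y$ similarly, we get

$$\|A[u,\cdot]\|_2\le\frac2{\sqrt t},\qquad\|A[\cdot,v]\|_2\le\frac2{\sqrt t},\qquad\|u\|_\infty,\|v\|_\infty\le2.\tag{1}$$

Keep $\hat x,\hat y$ fixed and let $I,J$ be independent random samples. Then

$$A[u^I,v^J]-A[u,v]=A[u^I-u,v]+A[u,v^J-v]+A[u^I-u,v^J-v].\tag{2}$$

Apply Fact 11 to the array $A[\cdot,v]$. By (1), the first term on the right has expected squared norm at most $(4/t)(4/t)$. The second term has the same bound. For the third, apply Fact 11 first to $J$ and then to $I$:

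$$\mathbb E\|A[u^I-u,v^J-v]\|_2^2\le\frac4t\,\mathbb E\|A[u^I-u,\cdot]\|_2^2\le\frac{16}{t^2}.$$

Hence the norm of (2) is at most $12/t$ for some $I,J$. Finally, $u^I=x^I-\hat x^I$ and $v^J=y^J-\hat y^J$, so $W=A[u^I,v^J]$ occurs in Step 3. $\square$

**Proof of Theorem 10.** We use induction on $l$, the cases $l\le2$ being clear. Normalize so that $\|A\|_2=1$. Let $x,y$ be the first two functions of an optimal $\pm1$ solution, and take $\hat x,\hat y,u,v,W$ from Lemma 12. The identity $x\otimes y=\hat x\otimes y+u\otimes\hat y+u\otimes v$ gives

$$\|A\|_*\le\|A[\hat x,\cdot]\|_*+2\|A[\cdot,\hat y]\|_*+\|A[u,v]\|_*.\tag{3}$$

Let $\mathrm{val}$ be the value of the output. The arrays in Step 2 have $2$-norm at most $1$, so

$$\mathrm{val}\ge a_{l-1}\max\big(\|A[\hat x,\cdot]\|_*,\|A[\cdot,\hat y]\|_*\big)-b_{l-1}/t.\tag{4}$$

We have $\|W\|_2\le16$. By Lemma 12, the functions found for $W$ in Step 3 therefore satisfy

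$$A(u,v,z_3,\dots,z_l)\ge W(z_3,\dots,z_l)-12/t\ge a_{l-2}\|A[u,v]\|_*-O(1/t).$$

Since $u/2$ and $v/2$ are bounded, Lemma 7 yields

$$\mathrm{val}\ge\tfrac14\rho\,a_{l-2}\|A[u,v]\|_*-O(1/t).\tag{5}$$

Combining (3)–(5), we obtain

$$\|A\|_*\le\Big(\frac3{a_{l-1}}+\frac4{\rho a_{l-2}}\Big)\mathrm{val}+O(1/t).\qquad\square$$

**Proof of Theorem 2.** Since $\|A_\chi\|_2\le1$, it suffices to apply Theorem 10 with $t=\lceil b_l/\eta\rceil$ and then Fact 6. $\square$

**Corollary 13.** *Given an array $A$ on $[n]^l$ with $\|A\|_2\le1$ and $0<\varepsilon<1$, one can find deterministically, in time $2^{O(1/\varepsilon)}n^{O(1)}$, a linear combination $D$ of $O(\varepsilon^{-2})$ indicators of boxes $S_1\times\dots\times S_l$ with $\|A-D\|_*\le\varepsilon$.*

**Proof.** Let $\kappa=a_l\varepsilon/2$ and $t=\lceil b_l/\kappa\rceil$, and start with $D=0$. Apply Theorem 10 to $A-D$, and round the output to $\pm1$ values without decreasing its value. If the value is less than $\kappa$, then $\|A-D\|_*\le\varepsilon$ and we stop.

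Otherwise add $\kappa\,z_1\otimes\dots\otimes z_l$ to $D$ and repeat. This adds at most $2^l$ boxes and decreases $\|A-D\|_2^2$ by at least $\kappa^2$. So it happens at most $\kappa^{-2}$ times. $\square$

**Corollary 14.** *Let $l$ be odd. Suppose we are given $\gamma>0$ and $m$ equations modulo 2 on distinct $l$-sets of $n$ variables, and that some assignment satisfies at least $(1/2+\gamma)m$ of them. Then an assignment satisfying $(1/2+\Omega(\gamma))m$ of them can be found in time $2^{O(n^{l/2}/(\gamma\sqrt m))}n^{O(1)}$.*

**Proof.** Write the equations as $\prod_{i\in e}x(i)=\chi(e)$ with $x(i)=\pm1$, and put $\chi=0$ on the other $l$-sets. The polynomial $P$ from Fact 6 counts satisfied minus violated equations. Hence $n^l\|A_\chi\|_*\ge2\gamma m$, while $n^l\|A_\chi\|_2=\sqrt{l!\,mn^l}$.

Theorem 10 with a suitable $t=O(n^{l/2}/(\gamma\sqrt m))$, followed by Fact 6, gives a set with $|P(1_S)|=\Omega(\gamma m)$. Round $1_S$ to a $\pm1$ vector without decreasing $|P|$. If $P$ is negative there, negate the vector. $\square$

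## 4. The lower bound

In this section we prove Theorem 3. Blowing up a hard system of about $N$ ternary equations in about $N$ variables gives $\eta\approx N^{-2}$, and hence only the exponent $\eta^{-1/2}$. To reach $\eta\approx N^{-1}$ we spread two of the three groups of variables over sign vectors. The price is that these two groups then range over Euclidean balls rather than cubes, and a solution may concentrate on a few equations. An expander makes such solutions useless.

Put $\lambda=c/50$ and $\delta=\lambda^6$. Take the label cover instance of Lemma 8, and let $m=|E|$. On the vertex set $E$ construct a $D$-regular multigraph, with $D=D(\lambda)$, whose normalized nontrivial eigenvalues are at most $\lambda$ in absolute value. This takes polynomial time (see [16]). For $w\in E$ and $j\in[D]$, let $u(w,j)$ be the endpoint in $U$ of the $j$th neighbor of $w$.

Choose $w\in E$ and $j\in[D]$ uniformly, and then a uniform edge $e$ of the label cover instance at $u(w,j)$. Put $v=v_e$, and define $\pi:\Sigma^D\to\Gamma$ by $\pi(a_1,\dots,a_D)=\pi_e(a_j)$. Below, norms of functions refer to the distributions of their arguments.

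**Fact 15.**

1. *If the formula is satisfiable, then some $a:E\to\Sigma^D$ and $b:V\to\Gamma$ satisfy $\pi(a(w))=b(v)$ with probability $1$. Otherwise this probability is at most $\delta$ for all $a,b$.*
2. *For all real functions $F,G$ we have $\mathbb E\,F(w)G(v)\le\mathbb EF\cdot\mathbb EG+\lambda\|F\|_2\|G\|_2$.*

**Proof.** In the satisfiable case, let $a(w)$ list the correct labels of $u(w,1),\dots,u(w,D)$. In the other case, fix $b$. Let $\theta(u)$ be the largest fraction of edges at $u$ that a single label of $u$ satisfies. Given $w$ and $j$, the probability in question is at most $\theta(u(w,j))$. The vertex $u(w,j)$ is distributed as the endpoint of a uniform edge, so the mean of this bound is at most $\delta$.

For the second claim, let $G'(e')$ be the average of $G(v_e)$ over the edges $e$ with $u_e=u_{e'}$. Then $\mathbb EG'=\mathbb EG$ and $\|G'\|_2\le\|G\|_2$. Apply the eigenvalue bound to $F$ and $G'$. $\square$

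Continue the experiment by choosing independently

- uniform $f\in\{\pm1\}^\Gamma$, $g\in\{\pm1\}^{\Sigma^D}$ and $s\in\{\pm1\}$;
- $\mu\in\{\pm1\}^{\Sigma^D}$ with independent entries of mean $1/2$.

Let $h$ be the pointwise product $g\cdot(f\circ\pi)\cdot\mu$, and define

$$\Lambda(x,y,z)=\mathbb E\,[\,s\,x(w,h)\,y(v,sf)\,z(w,g)\,].$$

Let $\Lambda^*$ be the maximum of $\Lambda$ over bounded $x$ and real functions $y,z$ with $\|y\|_2,\|z\|_2\le1$.

**Lemma 16.** *If the formula is satisfiable, then $\Lambda^*\ge1/2$. Otherwise $\Lambda^*\le5\lambda$.*

**Proof.** In the first case take $a,b$ from Fact 15. The functions $x(w,h)=h(a(w))$, $y(v,f)=f(b(v))$ and $z(w,g)=g(a(w))$ give $\Lambda=1/2$.

In the second case fix admissible $x,y,z$. Write $x_w,y_v,z_w$ for the functions of the second argument, and put $Y(v)=\|y_v\|_2$ and $Z(w)=\|z_w\|_2$. For $\beta\subset\Sigma^D$, let $\pi_2(\beta)$ be the set of elements of $\Gamma$ with an odd number of preimages in $\beta$. By Fourier expansion, the expectation defining $\Lambda$, conditioned on $w,j,e$, equals

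$$\sum_{|\beta|\text{ odd}}2^{-|\beta|}\,\hat x_w(\beta)\,\hat z_w(\beta)\,\hat y_v(\pi_2(\beta)).$$

By the Cauchy–Schwarz inequality this is at most $Y(v)Z(w)\sqrt q$, where

$$q=\sum_{|\beta|\text{ odd}}4^{-|\beta|}\,\hat x_w(\beta)^2\,\frac{\hat y_v(\pi_2(\beta))^2}{Y(v)^2}\le1.$$

We put $q=0$ if $Y(v)=0$.

We claim that $\mathbb Eq\le\delta$. For each $w$, choose $\beta$ with probability $\hat x_w(\beta)^2$ and let $a(w)$ be a uniform element of $\beta$. Independently, for each $v$ choose $\alpha$ with probability $\hat y_v(\alpha)^2/Y(v)^2$ and let $b(v)$ be a uniform element of $\alpha$. Labels left undefined are arbitrary. If $|\beta|$ is odd and $\alpha=\pi_2(\beta)$, then $\alpha$ is nonempty and $b(v)$ has a preimage in $\beta$. In that case $\pi(a(w))=b(v)$ with probability at least $1/|\beta|\ge4^{-|\beta|}$. The claim follows from the first part of Fact 15.

Thus the event $Y,Z\le1/\lambda$ contributes at most $\lambda^{-2}\sqrt\delta=\lambda$ to $\Lambda$. The function $G=Y1_{\{Y>1/\lambda\}}$ has mean at most $\lambda$ and norm at most $1$. By the second part of Fact 15, the event $Y>1/\lambda$ contributes at most $\mathbb E\,Z(w)G(v)\le2\lambda$. The same bound holds for the event $Z>1/\lambda$. $\square$

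We now replace $\Lambda$ by an array with bounded entries.

**Lemma 17.** *There are $M=O_c(m)$ and a $3$-array $B$ of polynomial size, with entries in $[-1,1]$ computable in polynomial time to any required number of bits, such that*

$$\frac{\Lambda^*}{3M}\le\|B\|_*\le\frac{\Lambda^*}M.$$

**Proof.** Let $P_2$ and $P_3$ be the distributions of $(v,sf)$ and $(w,g)$. Every value of either has probability at least $1/M$, where $M=m\max(2^{|\Gamma|},2^{|\Sigma|^D})$. Let $\Omega_2,\Omega_3$ be $4$-wise independent families of uniform sign vectors on the two ranges. Such families of polynomial size are constructed in [2]. For $\sigma\in\Omega_2$ and $\tau\in\Omega_3$ put $y_\sigma=\sigma/\sqrt{P_2}$ and $z_\tau=\tau/\sqrt{P_3}$, and define

$$B_{i,\sigma,\tau}=\frac1M\,\mathbb E\,[\,s\,y_\sigma(v,sf)\,z_\tau(w,g)\mid(w,h)=i\,].$$

Since $|y_\sigma|,|z_\tau|\le\sqrt M$, the entries lie in $[-1,1]$. Since $(w,h)$ is uniform,

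$$B(x,r,r')=\frac1M\,\Lambda\big(x,\ \mathbb E_\sigma r(\sigma)y_\sigma,\ \mathbb E_\tau r'(\tau)z_\tau\big).\tag{6}$$

Let $y$ be a unit vector of $L^2(P_2)$. The random variable $\langle y_\sigma,y\rangle$ has second moment $1$ and fourth moment at most $3$. By Hölder's inequality,

$$3^{-1/2}\le\mathbb E_\sigma|\langle y_\sigma,y\rangle|\le1.$$

The middle expression is the support function of the convex set $\{\mathbb E_\sigma r(\sigma)y_\sigma: r\text{ bounded}\}$. This set therefore lies between the balls of radii $3^{-1/2}$ and $1$. The same holds for the third index, and the lemma follows from (6). $\square$

Finally, we pass from the array to a coloring.

**Lemma 18.** *For every prime $p$ one can construct, in time polynomial in $p$ and $N$, a coloring $\chi$ of the $l$-subsets of a set of size $n\ge p$ such that*

$$\big|\operatorname{disc}(\chi)-(n/2l)^l\|B\|_*\big|\le n^l/\sqrt p.$$

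**Proof.** Repeating indices uniformly, we may assume that the three index sets of $B$ have the same size $k$. Regard $B$ as an array on $[k]^l$ which does not depend on its last $l-3$ indices. Neither change affects $\|B\|_*$.

The vertex set is $[l]\times[k]\times\{\pm1\}\times\mathbb F_p^2$, so $n=2lkp^2$. The first three coordinates of a vertex form its *class*. Consider an $l$-tuple $e$ of vertices. If its classes are $(1,i_1,s_1),\dots,(l,i_l,s_l)$ in some order, put $\psi(e)=s_1\cdots s_lB_{i_1\dots i_l}$. Otherwise put $\psi(e)=0$. For a set $S$, let $x_r(i)$ be the density of $S$ in the class $(r,i,+1)$ minus its density in $(r,i,-1)$. The sum of $\psi$ over the $l$-subsets of $S$ is $(kp^2)^lB(x_1,\dots,x_l)$. Consequently

$$\operatorname{disc}(\psi)=(n/2l)^l\|B\|_*.$$

For each value $\xi$ of $\psi$, fix $\varphi_\xi:\mathbb F_p\to\{\pm1\}$ with mean within $2/p$ of $\xi$. Define $\chi(e)=\varphi_{\psi(e)}(ab)$, where $(a,b)\in\mathbb F_p^2$ is the sum of the last coordinates of the vertices of $e$.

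Fix $l$ classes, not necessarily distinct, so that $\psi$ has a fixed value $\xi$. Expand $\varphi_\xi$ in characters of $\mathbb F_p$. The absolute values of the coefficients sum to at most $\sqrt p$. For $r\ne0$, all Fourier coefficients of $H(a,b)=\exp(2\pi\mathrm i\,rab/p)$ on $\mathbb F_p^2$ have modulus $1/p$. For any $S_1,\dots,S_l\subset\mathbb F_p^2$, Parseval's identity thus gives

$$\Big|\mathbb E_{g_1,\dots,g_l}H(g_1+\dots+g_l)\prod_j1_{S_j}(g_j)\Big|\le\frac1p\sum_\zeta|\hat1_{S_1}(\zeta)||\hat1_{S_2}(\zeta)|\le\frac1p.$$

Summing over all choices of classes, we see that the sum of $\chi-\psi$ over $S^l$ is at most $(p^{-1/2}+2/p)n^l$ in absolute value. Tuples with a repeated vertex contribute at most $l^2n^{l-1}$. After division by $l!\ge6$, the sum over the $l$-subsets of $S$ is at most $n^l/\sqrt p$ in absolute value. $\square$

**Proof of Theorem 3.** Put $\theta=(2l)^{-l}/M$, so that $1/\theta=O_c(N\log^CN)$. Let $p\ge(\lambda\theta)^{-2}$ be a prime. By Lemmas 16–18,

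$$\operatorname{disc}(\chi)\ge\theta n^l/7\ \text{ if the formula is satisfiable},\qquad\operatorname{disc}(\chi)\le6\lambda\theta n^l\ \text{ otherwise}.$$

For the first part, take $p$ polynomial in $N$, and take $\eta\le\lambda\theta$ with $1/\eta=\Theta(N\log^CN)$. If the formula is satisfiable, the algorithm returns a set with

$$d(S)\ge(c/7-\lambda)\theta n^l>6\lambda\theta n^l.$$

So it decides satisfiability. With $K=C+1$ its running time is $2^{O(N/\log N)}$, contrary to ETH.

For the second part, take the least prime $p\ge(\lambda\theta)^{-2}$ with $(\log p)^{1+\gamma}\ge7/\theta$. Then $n=2^{o(N)}$, and in the satisfiable case $\operatorname{disc}(\chi)\ge n^l/(\log n)^{1+\gamma}$. Run the algorithm for its polynomial number of steps, and accept if it returns a set with $d(S)>6\lambda\theta n^l$. This decides 3-SAT in time $2^{o(N)}$. $\square$

## 5. The spectral norm

In this section we prove Theorems 4 and 5. Assume that $\|T\|_F=1$, let $f(x)=T(x,\dots,x)$, and let $t\ge2$ be an integer. We construct a seminorm $\nu$ with two properties. First, $T$ is $O(1/t)$ as soon as three of its arguments are small in $\nu$. Second, the unit ball has a small net in $\nu$. The cells will be the $\nu$-balls around the net points.

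**Lemma 19.** *One can compute, in time polynomial in $n$ and $t$, orthonormal vectors $u_1,\dots,u_k$ with $1\le k\le lt^2$, and matrices $C_1,\dots,C_k$ of a common shape with $t^{O(1)}$ rows and columns, such that*

$$\Big\|\sum C_iC_i^{\mathsf T}\Big\|\le t,\qquad\Big\|\sum C_i^{\mathsf T}C_i\Big\|\le t,\qquad\sum\|C_i\|^2\le l^3t^2,\tag{7}$$

*and the following holds. Let $C(x)=\sum_i\langle x,u_i\rangle C_i$ and $\nu(x)=\|C(x)\|$. If $z_1,\dots,z_l$ lie in the unit ball and $\nu(z_r)\le1$ for at least three indices $r$, then*

$$|T(z_1,\dots,z_l)|\le(l+3)/t.$$

**Proof.** For each $r\in[l]$, substitution in the $r$th argument is a linear map from $\mathbb R^n$ to $(l-1)$-linear forms. It has Frobenius norm $1$, so fewer than $t^2$ of its singular values exceed $1/t$. Let $u_1,\dots,u_k$ span a space containing the corresponding right singular vectors for all $r$. Projecting the $z_r$ onto this space one at a time changes $T(z_1,\dots,z_l)$ by at most $l/t$. We identify the space with $\mathbb R^k$, and it remains to prove the bound $3/t$ there.

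Consider first the case where the three indices are $1,2,3$. Let $G$ be the matrix with

$$T(a,b,c,z_4,\dots,z_l)=\langle G(a\otimes b),\,c\otimes z_4\otimes\dots\otimes z_l\rangle.$$

Put $G_c=(c^{\mathsf T}\otimes I)G$. The expression above is at most $|G_c(a\otimes b)|$ in absolute value.

Let $B$ be the symmetric matrix which acts as $\min(1,\sigma\sqrt t)$ on the eigenspace of $G^{\mathsf T}G$ with eigenvalue $\sigma^2$. Checking each eigenspace, we get

$$\|B\|\le1,\qquad\|B\|_F^2\le t,\qquad|G(I-B)\xi|\le t^{-1/2}|B\xi|\quad\text{for all }\xi.$$

Writing $G_c=G_cB+G_c(I-B)$ and using $|c|\le1$, we obtain

$$|G_c(a\otimes b)|\le\big(\|G_c\|_F+t^{-1/2}\big)\,|B(a\otimes b)|.\tag{8}$$

Define $B_i$ by $B_ib=B(u_i\otimes b)$, and put

$$R=\sum_iB_i^{\mathsf T}B_i,\qquad M_i=B_i(I+R)^{-1/2}.$$

Then $\operatorname{tr}R\le t$, and

$$\sum M_iM_i^{\mathsf T}\preceq BB^{\mathsf T}\preceq I,\qquad\sum M_i^{\mathsf T}M_i=R(I+R)^{-1}\preceq I,\qquad\sum\|M_i\|_F^2\le t.$$

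Moreover,

$$|B(a\otimes b)|\le\Big\|\sum a_iM_i\Big\|\,\big(|b|^2+|R^{1/2}b|^2\big)^{1/2}.\tag{9}$$

We now have three families indexed by $i\in[k]$: the matrices $\sqrt t\,M_i$, the columns $R^{1/2}u_i$, and the matrices $\sqrt t\,G_{u_i}$ written as single columns. In each of the last two families the squared lengths sum to at most $t$. So each of the three families satisfies the first two bounds of (7), and the third with $t^2$ in place of $l^3t^2$.

Form these families for every triple of indices, and let $C_i$ be the block-diagonal matrix of all their $i$th members. Then (7) holds. If $\nu(a),\nu(b),\nu(c)\le1$, then

$$\Big\|\sum a_iM_i\Big\|\le t^{-1/2},\qquad|R^{1/2}b|\le1,\qquad\|G_c\|_F\le t^{-1/2}.$$

By (8) and (9), $|G_c(a\otimes b)|\le2\sqrt2/t\le3/t$. The other triples are handled by their own blocks. $\square$

Let $m=\lceil Kt\log t\rceil$, where $K=K(l)$ is a sufficiently large constant.

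**Lemma 20.** *In time $t^{O(m)}n^{O(1)}$ one can list a set $X$ of $t^{O(m)}$ points of the unit ball such that every $x$ in the unit ball satisfies $\nu(x-\hat x)\le3/4$ for some $\hat x\in X$.*

**Proof.** Since $\nu$ depends only on the projection onto $\mathbb R^k$, we may assume that $x\in\mathbb R^k$. Put $F=l^3t^2$ and

$$p_i=\min\Big(1,\ m\Big(x_i^2+\frac{\|C_i\|^2}F+\frac1k\Big)\Big).$$

Independently for each $i$, let $y_i=x_i/p_i$ with probability $p_i$, and $y_i=0$ otherwise. Then $|y_i|\le\sqrt k$. As $\sum p_i\le3m$, with probability at least $1/2$ the vector $y$ has at most $6m$ nonzero entries.

If $p_i=1$, then $y_i=x_i$. Otherwise $y_i-x_i$ is centered with variance at most $1/m$, and

$$\|(y_i-x_i)C_i\|\le|x_i|\,\|C_i\|/p_i\le\sqrt F/(2m).$$

By (7) and Lemma 9,

$$\Pr(\nu(x-y)\ge1/8)\le t^{O(1)}e^{-\Omega(m/t)}<1/2.$$

Fix an outcome with at most $6m$ nonzero entries and $\nu(x-y)<1/8$. Round its entries toward zero to multiples of $1/(8kt)$. Since $\|C_i\|\le\sqrt t$, we still have $\nu(x-y)\le1/4$.

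There are $t^{O(m)}$ vectors with at most $6m$ nonzero entries, each a multiple of $1/(8kt)$ of size at most $\sqrt k$. For each such $y$, put into $X$ a point $\hat x$ of the unit ball which minimizes $\nu(\hat x-y)$ within $1/4$. The triangle inequality finishes the proof. $\square$

**Proof of Theorem 4.** Let $Q_{\hat x}$ be the Taylor polynomial of $f$ of degree two at $\hat x$. Suppose that $x,\hat x$ lie in the unit ball and $\nu(x-\hat x)\le2$. Put $\Delta=x-\hat x$ and expand $T(\hat x+\Delta,\dots,\hat x+\Delta)$. The terms with at most two copies of $\Delta$ form $Q_{\hat x}(x)$. Lemma 19, applied with $\Delta/2$, bounds each of the others. Thus

$$|f(x)-Q_{\hat x}(x)|\le3^l(l+3)/t.\tag{10}$$

For a suitable $t=O(1/\varepsilon)$, the sets $\{x:|x|\le1,\ \nu(x-\hat x)\le1\}$ with $\hat x\in X$ form the required cover.

For the lower bound take $T(a,b,c)=n^{-1/2}\sum_ia_ib_ic_i$, so that $\|T\|_F=1$. Suppose that fewer than $2^n$ sets suffice. Let $\omega_n\ge(2/\sqrt n)^n$ be the volume of the unit ball. One of the sets, which we call $D$ and may take closed, has volume at least $2^{-n}\omega_n$. By the Brunn–Minkowski inequality, so does the symmetric body $L=(D-D)/2$.

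For $u\in L$, the set $D$ contains a segment $[x,x+2u]$. The third difference along this segment with step $2u/3$ annihilates quadratics. It gives $6|f(2u/3)|\le8\varepsilon$, that is, $|f(u)|\le9\varepsilon/2$. By polarization, $|T(a,b,c)|\le21\varepsilon$ for all $a,b,c\in L$. Hence for $a\in L$ the matrix $\operatorname{diag}(a)$ maps $L$ into $21\varepsilon\sqrt n\,L^\circ$, where $L^\circ$ is the polar body. Santaló's inequality $\operatorname{vol}L\cdot\operatorname{vol}L^\circ\le\omega_n^2$ (see [24]) now yields

$$\prod_i|a_i|\le(84\varepsilon\sqrt n)^n\qquad\text{for all }a\in L.$$

As $L$ lies in the unit ball,

$$n^{-n/2}\le\operatorname{vol}L\le(84\varepsilon\sqrt n)^{n/2}\int_{\mathbb R^n}e^{n(1-|a|^2)}\prod_i|a_i|^{-1/2}\,da=\big(e\,\Gamma(1/4)\sqrt{84\varepsilon}\big)^n.$$

This is impossible when $n$ is a sufficiently small constant multiple of $1/\varepsilon$. $\square$

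It remains to maximize $Q_{\hat x}$ near a cell. We guess the coordinates along its top eigenvectors, which leaves a concave problem. The solution of that problem may be too short. We restore its length by a vector spread evenly over the top eigenvectors, and such a vector can be chosen small in $\nu$. By adding unused coordinates we may assume that $n\ge m+2$.

**Algorithm 2.**

1. Compute $\nu$ and $X$. Carry out Steps 2–4 for each $\hat x\in X$, with $Q=Q_{\hat x}$.
2. Let $H$ be the symmetric matrix of the quadratic part of $Q$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and orthonormal eigenvectors $v_1,v_2,\dots$. Put
$$E=\operatorname{span}(v_1,\dots,v_{m+2}),\qquad\lambda=\max(\lambda_{m+2},0),\qquad H_+=\sum_i\max(\lambda_i-\lambda,0)\,v_iv_i^{\mathsf T}.$$
3. Take a grid of $t^{O(m)}$ points which is a $t^{-1/2}$-net for the unit ball of $E$. For each grid point $p$, find $x'$ which maximizes, within $1/t$, the function
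$$\Phi_p(x)=Q(x)+\lambda(1-|x|^2)-(x-p)^{\mathsf T}H_+(x-p)$$
subject to $|x|\le1$ and $\nu(x-\hat x)\le1$.
4. For each such $x'$, if $\lambda=0$ make $x'$ a candidate. Otherwise choose orthonormal $w_1,\dots,w_m\in E$ orthogonal to $x'$ and to $\nabla Q(x')$. Make candidates of the $2^m$ points $x'+w$, where
$$w=\sqrt{(1-|x'|^2)/m}\ \sum_j\pm w_j.$$
5. Return the candidate with the largest value of $f$.

The function $\Phi_p$ is concave because $H-H_+-\lambda I\preceq0$. Hence the running time is $t^{O(m)}n^{O(1)}=2^{O(t\log^2t)}n^{O(1)}$. All candidates lie in the unit ball.

**Fact 21.** *For each $x'$ in Step 4, some candidate $x''$ satisfies $Q(x'')\ge\Phi_p(x')$ and $\nu(x''-\hat x)\le2$.*

**Proof.** If $\lambda=0$, take $x''=x'$ and use $H_+\succeq0$. Otherwise $\lambda=\lambda_{m+2}$, and for every choice of signs

$$Q(x'+w)=Q(x')+w^{\mathsf T}Hw\ge Q(x')+\lambda(1-|x'|^2)\ge\Phi_p(x').$$

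The sum of $C(e)C(e)^{\mathsf T}$ over an orthonormal basis of $\mathbb R^n$ does not depend on the basis. So (7) gives $\|\sum_jC(w_j)C(w_j)^{\mathsf T}\|\le t$, and likewise with the factors reversed. For random signs, Lemma 9 shows that

$$\Pr(\nu(w)\ge1)\le t^{O(1)}e^{-m/(2t)}<1.$$

Choose signs with $\nu(w)<1$ and put $x''=x'+w$. $\square$

**Proof of Theorem 5.** Let $x^*$ maximize $f$ on the unit ball. Take $\hat x\in X$ with $\nu(x^*-\hat x)\le3/4$, and a grid point $p$ within $t^{-1/2}$ of the projection of $x^*$ onto $E$. The matrix $H_+$ vanishes on $E^\perp$, and $\|H_+\|\le\|H\|\le l^2$. Therefore $\Phi_p(x^*)\ge Q(x^*)-l^2/t$. By Fact 21 and two applications of (10),

$$f(x'')\ge\Phi_p(x')-O(1/t)\ge\Phi_p(x^*)-O(1/t)\ge f(x^*)-O(1/t).$$

A suitable $t=O(1/\varepsilon)$ gives the first assertion.

For the spectral norm, regard $T(x_1,\dots,x_l)$ as a polynomial in the single vector $(x_1,\dots,x_l)\in\mathbb R^{ln}$. It comes from an $l$-linear form with the same Frobenius norm. By the inequality of arithmetic and geometric means, its maximum on the unit ball is $l^{-l/2}$ times the spectral norm of $T$. Apply the first assertion with $l^{-l/2}\varepsilon$ in place of $\varepsilon$. $\square$
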